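# How Much Capacity Noise Makes the Maximum-Profit of a Knapsack with Bounded Integer Weights Concave?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The maximum-profit of a 0-1 knapsack problem is not a concave function of the capacity. We ask how large a random integer must be added to the capacity so that the expected maximum-profit is exactly concave for every instance with integer weights at most $k$. The least possible range of this noise is $\Theta(k^2)$, for both the standard and the multiple-choice problem. Known periodic convexity theorems lead only to a noise whose range is exponential in $k$. We also treat Lien's multiple-knapsack problem, in which every category of items must appear in at least one of $m$ knapsacks. For fixed $m\ge2$, when one capacity varies and the others are held fixed, the least range lies between $\Omega(k^{2m}/\log^m k)$ and $O(k^{2m})$.

INDEX TERMS: Knapsack problem, value function, concavity, random capacity, multiple-choice-knapsack problem, multiple-knapsack problem.

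## 1. INTRODUCTION

This article concerns the way in which the optimal value of a knapsack problem grows with the capacity. An instance of the *standard 0-1 knapsack problem* has $n$ items, with positive integer weights $w_i$ and nonnegative profits $p_i$. Its *maximum-profit* at an integer capacity $c\ge0$ is

$$P^*(c)=\max\Big\{\sum_{i=1}^n p_ix_i \;:\; \sum_{i=1}^n w_ix_i\le c,\ x_i\in\{0,1\}\Big\}.\tag{1}$$

In the *multiple-choice* version the items are divided into groups, and no two items of a group may be taken together. Throughout, no weight exceeds $k$.

Lien [11] compared two capacities $c_1\ge c_2$ and showed that

$$P^*(c_1)-P^*(c_2)\le P^*(c_1-c_2+k),\qquad P^*(c_2)\ge\frac{c_2-k}{c_1}\,P^*(c_1).$$

Apart from the terms $k$, these are inequalities that a nonnegative concave function would satisfy. But $P^*$ is not concave, since identical items already produce a staircase. We ask whether the failure is local enough for a short moving average to remove it completely.

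A *noise* is a bounded random variable $X$ with nonnegative integer values. Its *width* is its largest value. Put

$$G(c)=E\,P^*(c+X).$$

The noise is *smoothing* for a class of instances if $G(c)+G(c+2)\le2G(c+1)$ for every instance of the class and every $c$ at which that instance is feasible. One distribution must therefore serve for all profits and for any number of items. The following results are obtained.

R1. For the standard problem, every smoothing noise has width at least $\sum_{d=2}^k\varphi(d)=(3/\pi^2+o(1))k^2$, where $\varphi$ is Euler's function (Theorem 1).

R2. An explicit noise of width less than $41k^2$ is smoothing for the standard and multiple-choice problems. For $k=2,3,4$ the least widths are exactly $1,3,5$ (Theorem 2).

R3. For the multiple-knapsack problem of [11], with a fixed number $m\ge2$ of knapsacks and one varying capacity, the least width is $k^{2m}$ up to a factor $O(\log^m k)$ (Theorem 3).

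Concavity matters when storage is divided among sites, as in the file allocation problem that motivated [11]. The natural rule gives each new unit of storage to the site that gains most from it. This rule can fail badly. Suppose one site has an item of weight 2 and profit 10, and another has two items of weight 1 and profit 1. With two units to distribute, the rule earns 2 instead of 10. Under a smoothing noise, the same rule is optimal in expectation for every budget (Corollary 2.1).

The closest earlier work is on periodic convexity. Ligthart [12] proved that the value function of a separable convex integer program is convex on the residue classes of a modulus that depends only on the constraint matrix. This extends the work of Eisenbrand and Rothvoss [3] on linear objectives. For (1) it gives a period $T$, depending only on $k$, such that

$$P^*(c)+P^*(c+2T)\le2P^*(c+T).\tag{2}$$

Averaging twice over a period yields a smoothing noise, so existence is not the issue. However, any such $T$ is exponential in $k$ (Corollary 1.1). Our contribution is that polynomial width suffices, together with the exact exponent.

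In stochastic programming, Klein Haneveld, Stougie and van der Vlerk [10] described the densities that make a simple integer recourse function convex. That model corresponds to a single staircase. For general mixed-integer recourse, Romeijnders et al. [13] gave convex approximations with error bounds.

Several of our tools are borrowed. Keeping a few variables to preserve a residue class goes back to Gomory [7]. Our use of the Steinitz lemma follows Eisenbrand and Weismantel [4]. Removing a divisor common to almost all weights is familiar from dense subset-sum problems [2, 6], and related additive arguments underlie the knapsack algorithms of [1, 9].

Section 2 proves the lower bound for one knapsack, and Section 3 proves the upper bound. Section 4 treats several knapsacks, and Section 5 lists what remains open. We use the following notation.

- $U_j$: a uniform random element of $\{0,\dots,j-1\}$. The terms of a sum of such variables are independent, and $U'_j$ is a second copy of $U_j$.
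- $\omega(k)$: the least width of a smoothing noise for the standard problem.
- $\omega_{MC}(k)$: the least width for the multiple-choice problem. Clearly $\omega(k)\le\omega_{MC}(k)$.
- $\|\cdot\|$: the maximum norm, in which all distances between vectors are measured.

The maximum-profit is continuous and homogeneous in the profits. Requiring positive integer profits, as in [11], would therefore change none of the results.

## 2. TO BOUND THE WIDTH OF A SMOOTHING NOISE FROM BELOW

A smoothing noise must erase every periodic pattern that the maximum-profit can display. This observation gives all our lower bounds.

**Lemma 1.1:**
Let $X$ be a noise of width $D$ that is smoothing for a given instance. Suppose that $P^*(c+1)-P^*(c)$ has period $d$ on the range $c_0\le c\le c_0+d+D$. Then $G(c+1)-G(c)$ is constant for $c_0\le c\le c_0+d$.

**Proof:** This difference is nonincreasing in $c$, and it has the same value at $c_0$ and at $c_0+d$. □

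**Theorem 1:**
$\displaystyle\omega(k)\ge\sum_{d=2}^k\varphi(d)=\Big(\frac{3}{\pi^2}+o(1)\Big)k^2.$

**Proof:** Let $X$ be smoothing, and let $2\le d\le k$. Take many items of weight $d$ and profit 1, so that $P^*(c)=\lfloor c/d\rfloor$ on a sufficiently long initial range. For $0\le c\le d$,

$$G(c+1)-G(c)=\Pr[\,d\mid c+1+X\,].$$

By Lemma 1.1, $X$ is uniform modulo $d$. The nonzero polynomial $E\,z^X$ therefore vanishes at the $\varphi(d)$ primitive $d$-th roots of unity. Its degree is the width of $X$, and summing over $d$ gives the bound. □

**Corollary 1.1:**

(a) If a positive integer $T$ satisfies (2) for all instances and all $c\ge0$, then $T$ is a multiple of $\operatorname{lcm}(1,\dots,k)=\exp((1+o(1))k)$.

(b) No bounded real random variable $X\ge0$ makes $E\,P^*(c+X)$ concave in real $c\ge0$ for all instances with real weights in $(0,1]$.

**Proof:**

(a) For any function $H$, the second difference of $c\mapsto E\,H(c+U_T+U'_T)$ equals

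$$\big(H(c+2T)-2H(c+T)+H(c)\big)/T^2.\tag{3}$$

Thus (2) makes $U_T+U'_T$ smoothing. By the proof of Theorem 1, $1+z+\dots+z^{T-1}$ vanishes at the primitive $d$-th roots of unity for $2\le d\le k$. Hence $d\mid T$.

(b) Divide the weights of an integer instance by $k$. The maximum-profit of the new instance at $c/k+X$ is that of the old one at $c+\lfloor kX\rfloor$. So $\lfloor kX\rfloor$ would be smoothing with width $O(k)$, which contradicts Theorem 1 for large $k$. □

## 3. TO SMOOTH ONE KNAPSACK WITH A NOISE OF QUADRATIC WIDTH

The period in (2) is large because it must be divisible by all $d\le k$ at once. We show that near any given capacity only one modulus $d$ matters. The noise then needs to be uniform modulo each $d$ separately, which requires only quadratic width.

### Basic Properties

The first two lemmas are used again in Section 4, so we state them for $m$ knapsacks. A *grouped instance* has finitely many groups, each with finitely many *choices*. A choice has a profit and a weight vector in $\{0,\dots,k\}^m$. An *allocation* $x$ selects one choice $x_g$ from each group $g$. The standard and multiple-choice problems have $m=1$, with an empty choice in each group. We need the following further notation.

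- $P(x)$, $W(x)$: the total profit and total weight vector of $x$. The same symbols are used for a single choice.
- $b(s)$: the capacity vector $(s,c_2,\dots,c_m)$, where $c_2,\dots,c_m$ are fixed.
- $P^*(s)$: the largest $P(x)$ subject to $W(x)\le b(s)$.

A *mixture* of several allocations is an allocation that agrees, in each group, with one of them.

A *filler* is a group with two choices of zero profit, whose weights are zero and a unit vector. Adding fillers does not change $P^*$. With enough fillers, for every feasible $s$ in a given finite range, $P^*(s)$ is attained by an allocation of weight exactly $b(s)$.

The first lemma produces two reference allocations that can be mixed with any other allocation at a controlled loss.

**Lemma 2.1:**
Suppose that allocations of weights $b(t)$ and $b(t+R)$ exist, where $R>0$. Then there are allocations $u,v$ and real numbers $\alpha\ge\beta$ with the following properties.

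(a) $\|W(u)-b(t)\|\le mk$ and $\|W(v)-b(t+R)\|\le mk$.

(b) If $W(x)=b(s)$, and $y$ is a mixture of $x,u,v$ with $W(y)=b(s')$, then

$$P(x)\le P(y)+\lambda(s-s')+(\alpha-\beta)R\qquad\text{for both }\lambda=\alpha\text{ and }\lambda=\beta.$$

**Proof:** Consider the linear relaxation in which each group selects a convex combination of its choices and the total weight is prescribed. Let $\xi^1,\xi^2$ be basic optimal solutions for the weights $b(t),b(t+R)$. Let $\pi^1,\pi^2$ be optimal multipliers of the $m$ weight equations.

For a choice $j$, define the reduced cost

$$r^i(j)=\max_{j'}\big(P(j')-\pi^i\cdot W(j')\big)-\big(P(j)-\pi^i\cdot W(j)\big)\ge0,$$

where $j'$ ranges over the group of $j$. Extend $r^i$ linearly to fractional allocations. Complementary slackness gives $r^i(\xi^i)=0$.

Let $\lambda_i$ be the first coordinate of $\pi^i$. There are constants $K_i$ such that every fractional allocation $\xi$ of weight $b(s)$ satisfies

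$$r^i(\xi)=K_i+\lambda_is-P(\xi).\tag{4}$$

Put $\alpha=\lambda_1$ and $\beta=\lambda_2$. Applying (4) to $\xi^1$ and $\xi^2$ gives

$$r^1(\xi^2)+r^2(\xi^1)=(\alpha-\beta)R.\tag{5}$$

In particular, $\alpha\ge\beta$.

In each group $g$, let $u_g$ minimize $r^2$ among the choices used by $\xi^1$. Let $v_g$ minimize $r^1$ among the choices used by $\xi^2$.

(a) A basic solution is fractional in at most $m$ groups. Rounding one group changes the weight by at most $k$.

(b) We have $r^1(u)=r^2(v)=0$. By (5) and the rounding rule, $r^2(u)$ and $r^1(v)$ are at most $(\alpha-\beta)R$. Since reduced costs are nonnegative,

$$r^i(y)\le r^i(x)+r^i(u)+r^i(v)\le r^i(x)+(\alpha-\beta)R.$$

Substituting (4) gives the claim. □

It remains to find mixtures of prescribed weight. Let $L,R$ be positive integers and let $h$ be an integer with $0\le h\le R$. Call a grouped instance *$(L,R,h)$-mixable* if the following holds.

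> For every integer $t$ and all allocations $u,v$ satisfying Lemma 2.1(a), there is an integer $d\in[1,L]$ with this property. If $W(x)=b(s)$, $s'\equiv s\pmod d$, and $t+h\le s'\le t+h+L(L-1)/2$, then some mixture of $x,u,v$ has weight $b(s')$.

The essential point is that $d$ depends on neither $x$ nor $s'$.

**Lemma 2.2:**
Suppose that a grouped instance is $(L,R,h)$-mixable after the addition of any number of fillers. Then the following noise is smoothing for it:

$$X=U_1+U_2+\dots+U_L+U_{2R}+U'_{2R}.$$

**Proof:** Put $T=2R$, $D=L(L-1)/2$, $Y=U_1+\dots+U_L$, and $H(c)=E\,P^*(c+Y)$. The variable $Y$ lies in $[0,D]$ and is uniform modulo every $d\le L$. Fix a feasible $c$, and add enough fillers for the range $[c,\,c+2T+D]$.

(i) Apply Lemma 2.1 with $t=c+T-h$, and let $d$ be the modulus given by mixability. Let $s\in[c,\,c+2T+D]$ and $s'\in[c+T,\,c+T+D]$ be congruent modulo $d$. Taking for $x$ an optimal allocation of weight $b(s)$, we get

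$$P^*(s)\le P^*(s')+\lambda(s-s')+(\alpha-\beta)R,\qquad\lambda\in\{\alpha,\beta\}.\tag{6}$$

(ii) Since $Y$ is uniform modulo $d$, it can be coupled with a variable $Y'$ of the same distribution so that $Y'+T\equiv Y\pmod d$ always holds.

(iii) Use (6) with $(s,s',\lambda)=(c+Y,\ c+T+Y',\ \alpha)$, and again with $(s,s',\lambda)=(c+2T+Y',\ c+T+Y,\ \beta)$. Taking expectations gives

$$H(c)\le H(c+T)-\alpha T+(\alpha-\beta)R,$$

$$H(c+2T)\le H(c+T)+\beta T+(\alpha-\beta)R.$$

(iv) Add these inequalities. Since $T=2R$, the terms in $\alpha$ and $\beta$ cancel, and $H(c)+H(c+2T)\le2H(c+T)$. Identity (3) completes the proof. □

### Mixtures in a Single Knapsack

The next lemma belongs to a known family of statements about dense subset sums [2, 6]. We give an elementary proof because we need a version for multisets with no logarithmic loss.

**Lemma 2.3:**
Given at least $2\ell$ integers in $[1,\ell]$, with repetitions allowed and with total $S$, at least one of the following holds.

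(a) Some integer $q\ge2$ divides all but at most $2\ell-1$ of them.

(b) Every integer in $[2\ell^2,\,S-2\ell^2]$ is a subset sum.

**Proof:** Let $J=\{1-\ell,\dots,\ell\}$.

(i) Start with $A=\{0\}$ and all elements unused. Suppose there are an unused element $a$ and a sign $\epsilon$ such that $(A+\epsilon a)\cap J\not\subseteq A$. Then enlarge $A$ by $(A+\epsilon a)\cap J$, and mark $a$ as used with sign $\epsilon$. Repeat as long as possible. At most $2\ell-1$ elements are used, and their total is less than $2\ell^2$.

(ii) Each member of $A$ is the sum of some used elements, taken with their signs. Let $\sigma$ be the total of the elements used with a negative sign. Then each member of $A+\sigma$ is an ordinary subset sum of used elements.

(iii) If (a) fails, the unused elements have greatest common divisor 1. Any $j\in J$ is then a sum of terms $\pm a$, with $a$ unused and with repetitions allowed. Order these terms as follows. Add a positive term when the partial sum is at most 0, and a negative term otherwise. When this is no longer possible, the remaining terms have one sign and lead monotonically to $j$. All partial sums lie in $J$, so the stopping rule in (i) puts all of them in $A$. Hence $A=J$.

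(iv) The used elements thus have $2\ell$ consecutive subset sums, all below $2\ell^2$. Each unused element is at most $\ell$, so adjoining it extends this run to the right by its own value. After all unused elements are adjoined, the run reaches $S-2\ell^2$. □

**Lemma 2.4:**
Every grouped instance with $m=1$ is $(k,\,10k^2,\,3k^2)$-mixable.

**Proof:** We are given $W(u)\le t+k$ and $W(v)\ge t+10k^2-k$. Interchange $u_g$ and $v_g$ wherever $u_g$ is the heavier choice. This preserves both inequalities and the set of mixtures. Put $a_g=W(v_g)-W(u_g)\ge0$ and $M=\{g:a_g>0\}$. The $a_g$ total at least $8k^2$, so $|M|\ge8k$.

(i) *The modulus.* Define the increasing function

$$f(d)=d-1+4k(1-1/d).$$

Let $d$ be the largest integer in $[1,k]$ that divides $a_g$ for all but at most $f(d)$ groups of $M$. The value 1 qualifies, so $d$ exists.

(ii) *Preserving the residue.* Let $x$ be given. Any $d$ integers contain a nonempty subfamily whose sum is divisible by $d$. Repeatedly remove such subfamilies from the numbers $W(x_g)-W(u_g)$, until the set $Q$ of remaining groups has at most $d-1$ members. Let $y^0$ agree with $x$ on $Q$ and with $u$ elsewhere. Then $W(y^0)\equiv W(x)\pmod d$.

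(iii) *The adjustable groups.* Put $Z=\{g\in M\setminus Q:d\mid a_g\}$ and $\ell=\lfloor k/d\rfloor$. Then

$$|M\setminus Z|\le f(d)+d-1<6k,$$

so $|Z|\ge2\ell$. Apply Lemma 2.3 to the numbers $a_g/d$ with $g\in Z$.

Suppose that alternative (a) holds. Then $qd$ divides at least one positive $a_g$, so $qd\le k$. The number of groups of $M$ with $qd\nmid a_g$ is at most

$$f(d)+d+2k/d=f(2d)\le f(qd).$$

This contradicts the choice of $d$. Hence alternative (b) holds.

(iv) *The attainable weights.* Let $y^1$ be obtained from $y^0$ by switching all of $Z$ from $u$ to $v$. By (iii), switching subsets of $Z$ produces every weight congruent to $W(x)$ modulo $d$ that lies between $W(y^0)+2k^2/d$ and $W(y^1)-2k^2/d$. The two ends satisfy

$$W(y^0)+2k^2/d\le W(u)+(d-1)k+2k^2/d\le W(u)+2k^2,$$

$$W(y^1)-2k^2/d\ge W(v)-k\big(f(d)+d-1\big)-2k^2/d\ge W(v)-6k^2.$$

The range therefore contains $[t+3k^2,\ t+4k^2-k]$. This interval has length $k(k-1)$, which is enough. □

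**Theorem 2:**
For the multiple-choice problem, and hence for the standard problem, with integer weights at most $k$:

(a) The noise $U_1+\dots+U_k+U_{20k^2}+U'_{20k^2}$ is smoothing. Consequently,

$$\sum_{d=2}^k\varphi(d)\le\omega(k)\le\omega_{MC}(k)<41k^2.$$

(b) For $k=2,3,4$, the noise $U_{k-1}+U_k$ is smoothing, and $\omega(k)=\omega_{MC}(k)=2k-3$.

**Proof:**

(a) Combine Lemmas 2.2 and 2.4 with Theorem 1. The width of the noise is $k(k-1)/2+40k^2-2$.

(b) Theorem 1 gives the lower bounds $1,3,5$. Concavity under the noise $U_{k-1}+U_k$ is equivalent to

$$P^*(c)+P^*(c+2k-1)\le P^*(c+k-1)+P^*(c+k).$$

(b.1) Using fillers, take optimal allocations $x,y$ of weights exactly $c$ and $c+2k-1$. Treat each group as a block with value $W(y_g)-W(x_g)\in[-k,k]$. While some block has negative value, merge it with a block of positive value. The final values lie in $[0,k]$ and total $2k-1$.

(b.2) Some union of blocks has value $k-1$ or $k$. Indeed, if no single block does, all values are at most $k-2\le2$, and their running total cannot skip both numbers.

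(b.3) Exchange $x$ and $y$ on this union. The two new allocations have weights $c+k-1$ and $c+k$, and their combined profit is unchanged. □

Under the noise, the terms $k$ disappear from Lien's inequalities, and the classical marginal rule [5] becomes exact.

**Corollary 2.1:**
Let $X$ be the noise of Theorem 2(a).

(a) For integers $c_1\ge c_2\ge0$ with $c_1>0$,

$$G(c_1)-G(c_2)\le G(c_1-c_2)-G(0),\qquad G(c_2)\ge\frac{c_2}{c_1}\,G(c_1).$$

(b) Suppose several knapsacks are filled separately, each from its own items of weight at most $k$. Each may hold a preallocated set that fits its initial capacity. A budget of additional capacity is distributed, and each knapsack then receives noise distributed as $X$. Giving each successive unit to a knapsack with the largest expected gain maximizes the expected total profit, for every budget.

**Proof:** Part (a) holds for every nonnegative concave sequence. For (b), deleting a preallocated set and the capacity it occupies leaves an ordinary instance. The successive expected gains of each knapsack are therefore nonincreasing, and the rule selects the largest gains overall. □

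### Summary

For one knapsack the least width is $\Theta(k^2)$. Identical items force the lower bound. Arbitrary profits, mixed weights and multiple choices raise the requirement by at most a constant factor.

## 4. SMOOTHING NOISE FOR 0-1 MULTIPLE-KNAPSACK PROBLEMS

Lien's model of file allocation [11] has $m$ knapsacks and $n$ categories. A copy of category $i$ has integer weight $w_i\le k$ and earns $p_{li}\ge0$ in knapsack $l$. The problem is to

$$\text{maximize }\sum_{l,i}p_{li}x_{li}\quad\text{subject to}\quad\sum_iw_ix_{li}\le c_l\ \ \forall l,\qquad\sum_lx_{li}\ge1\ \ \forall i,\qquad x_{li}\in\{0,1\}.\tag{7}$$

We fix $c_2,\dots,c_m$ and write $P^*(c)$ for the optimum when $c_1=c$. Let $\omega_m(k)$ be the least width of a noise on $c_1$ that is smoothing for all such instances, whatever the fixed capacities are. In this section $m\ge2$, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $m$.

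### Long Periods

Every category must be stored somewhere, so spare capacity can be passed along a chain of knapsacks. This produces periods of order $k^m$.

**Lemma 3.1:**
Let $w_1<\dots<w_m\le k$ be primes, let $d$ be their product, and let $N$ be a positive multiple of $d$. There are an instance of (7) and constants $K,B$ such that

$$P^*(N+s)=K+Bw_1\lfloor s/w_1\rfloor+d\lfloor s/d\rfloor\qquad(0\le s\le N).$$

**Proof:** For each $l$, take $N/w_l$ categories of weight $w_l$, and call them type $l$. Set $c_2=\dots=c_m=N$. Let $y_l$ be the weight of type $l$ placed in knapsack $l$.

(i) Define three linear functions of a solution:

- $\Phi_1$ is the weight of type $m$ in knapsack 1.
- $\Phi_2$ is $y_1$ plus, for each $l\ge2$, the weight of types $l-1$ and $l$ in knapsack $l$.
- $\Phi_3=y_m-N(y_2-y_m)$.

Let the total profit be $B^2\Phi_1+B\Phi_2+\Phi_3$. For large $B$, all item profits are nonnegative, and an optimal solution maximizes $(\Phi_1,\Phi_2,\Phi_3)$ lexicographically.

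(ii) Consider the following solution. Put all of type $m$ in knapsack 1. Take $y_1=w_1\lfloor s/w_1\rfloor$ and $y_2=\dots=y_m=d\lfloor s/d\rfloor\le y_1$. For $l\ge2$, fill the rest of knapsack $l$ with type $l-1$, including every category of that type that is absent from knapsack $l-1$. This solution is feasible, and it has

$$\Phi_1=N,\qquad\Phi_2=(m-1)N+w_1\lfloor s/w_1\rfloor,\qquad\Phi_3=d\lfloor s/d\rfloor.$$

The first value is the largest possible. Given the first, so is the second.

(iii) Take any solution with these values of $\Phi_1$ and $\Phi_2$. Knapsack 1 holds only types $m$ and 1, because the remaining space is less than the smallest weight $w_1$. Each knapsack $l\ge2$ is exactly filled by types $l-1$ and $l$, so $w_{l-1}w_l$ divides $y_l$. Covering type $l-1$ requires $y_{l-1}+(N-y_l)\ge N$. Thus $s\ge y_1\ge y_2\ge\dots\ge y_m$.

(iv) If $y_2>y_m$, then $\Phi_3<0$. Otherwise $y_2=\dots=y_m$ is a multiple of $d$, and $\Phi_3\le d\lfloor s/d\rfloor$. The solution in (ii) is therefore optimal. □

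### Mixtures in Several Knapsacks

Problem (7) is a grouped instance. A category is a group, and its choices are the nonempty sets of knapsacks. Each group $g$ has a *size* $w_g\le k$ such that the weights of its choices lie in $w_g\{0,1\}^m$. Fillers have the same form, with size 1.

We use the Steinitz lemma in the form of Grinberg and Sevast'yanov [8]. It states that vectors of norm at most $\rho$ in $\mathbb R^j$ with sum zero can be ordered so that every partial sum has norm at most $j\rho$. If the sum is a vector $\tau$ instead of zero, subtracting the mean from each vector gives the bound $2j\rho+\|\tau\|$.

**Lemma 3.2:**
For each $m\ge2$ there is an integer $C$ with the following property. Put $L=m!\,k^m$ and $R=3Ck^{2m}$. Then every instance of (7), with any number of fillers, is $(L,R,R/3)$-mixable.

**Proof:** The constant $C$ is chosen last, and no implied constant depends on it. We take it large enough that $L(L-1)/2\le R/3$. Let $e$ be the first unit vector. Write

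$$W(v_g)-W(u_g)=w_ga_g,\qquad a_g\in\{-1,0,1\}^m.$$

Let $\mu_a$ be the total size of the groups with $a_g=a$. Then

$$\Big\|\sum_a\mu_aa-Re\Big\|\le2mk.\tag{8}$$

(i) *The frequent directions span $e$.* Let $V$ be the span of the vectors $a$ with $\mu_a\ge\varepsilon R$, where $\varepsilon>0$ depends only on $m$. Suppose that $e\notin V$. Take a linear functional that vanishes on $V$ and equals 1 at $e$. There are finitely many possibilities for $V$, so the functional can be chosen with norm $O(1)$, independently of $\varepsilon$. Applying it to (8) gives $R=O(\varepsilon R+k)$. This is false for small $\varepsilon$ and large $C$. Fix such an $\varepsilon$, so that $e\in V$.

(ii) *The modulus.* Choose a basis $a^1,\dots,a^r$ of $V$ from the vectors with $\mu_a\ge\varepsilon R$. For each $i$, there is a size $\sigma_i\le k$ such that the set

$$Z_i=\{g:a_g=a^i,\ w_g=\sigma_i\}$$

has total size at least $\varepsilon R/k$. Let $\Lambda$ be the lattice generated by $\sigma_1a^1,\dots,\sigma_ra^r$.

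By Cramer's rule, $qe$ is an integer combination of the $a^i$ for some integer $1\le q\le m!$. Put $d=q\sigma_1\cdots\sigma_r$. Then $d\le L$ and $de\in\Lambda$, and $d$ depends only on $u$ and $v$.

(iii) *An approximate mixture.* Let $x,s,s'$ be as in the definition of mixability. Put $\theta=(s'-t)/R\in[1/3,2/3]$. The vector $(1-\theta)W(u)+\theta W(v)$ is within $mk$ of $b(s')$. We round this combination to a mixture $z$ of $u$ and $v$.

In $Z_i$, use $v$ on $\lfloor\theta|Z_i|\rfloor$ groups and $u$ on the rest. For the groups outside all the $Z_i$, take a vertex of the polytope

$$\Big\{\eta:\ 0\le\eta_g\le1,\ \ \sum_g\eta_gw_ga_g=\theta\sum_gw_ga_g\Big\}.$$

It has at most $m$ fractional coordinates. Use $v$ where $\eta_g=1$ and $u$ elsewhere. Then $\|W(z)-b(s')\|\le3mk$.

(iv) *Preserving the class modulo $\Lambda$.* Put $\delta_g=W(x_g)-W(z_g)$. Then $\|\delta_g\|\le k$, and $\sum_g\delta_g$ is within $3mk$ of the vector $(s-s')e\in V$.

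Extend $a^1,\dots,a^r$ to a basis of $\mathbb R^m$ by unit vectors. The change of basis and its inverse have norm $O(1)$. Apply the Steinitz lemma to the last $m-r$ coordinates of the $\delta_g$ in this basis. We obtain an order of the groups in which these coordinates are $O(k)$ for every partial sum.

By subtracting a vector of $\Lambda$, the first $r$ coordinates of a partial sum can be brought into $[0,k)$. Every partial sum is thus congruent modulo $\Lambda$ to an integer vector of norm $O(k)$. Hence the partial sums occupy $O(k^m)$ classes.

Whenever two partial sums lie in the same class, delete the groups between them. This leaves the classes of the surviving partial sums unchanged. We end with a set $Q$ of $O(k^m)$ groups such that $\sum_{g\notin Q}\delta_g\in\Lambda$.

(v) *The exact correction.* Let $y^0$ agree with $x$ on $Q$ and with $z$ elsewhere. Since $de\in\Lambda$,

$$W(y^0)\equiv b(s)\equiv b(s')\pmod\Lambda.$$

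Also $\|W(y^0)-b(s')\|\le3mk+k|Q|=O(k^{m+1})$. It follows that

$$b(s')-W(y^0)=\sum_{i=1}^rn_i\sigma_ia^i$$

for integers $n_i$ with $|n_i|\sigma_i=O(k^{m+1})$.

Within $Z_i\setminus Q$, the groups on which $y^0$ uses $u$ have total size at least

$$\frac{\varepsilon R}{3k}-k-k|Q|=\varepsilon Ck^{2m-1}-O(k^{m+1}).$$

The same bound holds for the groups on which it uses $v$. Since $2m-1\ge m+1$, both totals are at least $|n_i|\sigma_i$ when $C$ is large. For each $i$, switch $|n_i|$ of these groups: from $u$ to $v$ if $n_i>0$, and from $v$ to $u$ otherwise. The result is a mixture of $x,u,v$ of weight $b(s')$. □

**Theorem 3:**
For each fixed $m\ge2$, as $k\to\infty$,

(a) $\omega_m(k)=O(k^{2m})$, and

(b) $\omega_m(k)=\Omega(k^{2m}/\log^m k)$.

**Proof:**

(a) Lemmas 2.2 and 3.2 give a smoothing noise of width $L(L-1)/2+4R-2=O(k^{2m})$.

(b) Let $X$ be smoothing, with width $D$.

(b.1) Choose any $m$ distinct primes in $(k/2,k]$, and apply Lemma 3.1 with $N>d+D$. By Lemma 1.1, the difference

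$$G(N+s+1)-G(N+s)=Bw_1\Pr[\,w_1\mid s+1+X\,]+d\,\Pr[\,d\mid s+1+X\,]$$

is constant for $0\le s<d$.

(b.2) Let $\zeta$ be a primitive $d$-th root of unity. Multiply this equation by $\zeta^{-(s+1)}$ and sum over $0\le s<d$. The left side gives zero. So does the first term on the right, because it has period $w_1$ and $\zeta^{w_1}\ne1$. The second term gives $d\,E\,\zeta^X$. Hence $E\,\zeta^X=0$.

(b.3) Each set of primes thus supplies $\varphi(d)\ge(k/2-1)^m$ roots of $E\,z^X$, and different sets supply different roots. By the prime number theorem there are $\Omega((k/\log k)^m)$ such sets. The degree $D$ is at least the total number of roots. □

The proof of part (a) uses only that the choices of a group have weights in $w_g\{0,1\}^m$. The upper bound therefore also holds for the usual multiple-knapsack problem, in which an item enters at most one knapsack, even when its profit depends on the knapsack.

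## 5. CONCLUDING REMARKS

For integer weights at most $k$, one moving average of quadratic width makes the maximum-profit of every standard or multiple-choice instance exactly concave, and no smaller order of width does so. For problem (7) with a fixed number $m$ of knapsacks, the exponent for concavity in one capacity is $2m$. Both upper bounds rest on inequality (6), which compares capacities along the residue classes of a single, locally chosen modulus.

Three questions remain open here. First, the constant for one knapsack is only confined between $3/\pi^2$ and 41, although the lower bound is exact for $k\le4$. Second, a logarithmic gap remains in Theorem 3, and that theorem makes no claim about joint concavity in all $m$ capacities. Third, we have measured a noise by its full range, and we do not know how small the standard deviation of a smoothing noise can be.

## REFERENCE

1. Bringmann, K., "Knapsack with Small Items in Near-Quadratic Time," *Proc. STOC*, 2024; arXiv:2308.03075.
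2. Bringmann, K. and P. Wellnitz, "On Near-Linear-Time Algorithms for Dense Subset Sum," *Proc. SODA*, 2021.
3. Eisenbrand, F. and T. Rothvoss, "A Parameterized Linear Formulation of the Integer Hull," arXiv:2501.02347, 2025.
4. Eisenbrand, F. and R. Weismantel, "Proximity Results and Faster Algorithms for Integer Programming Using the Steinitz Lemma," *ACM Trans. on Algorithms*, vol. 16, no. 1, 2020.
5. Fox, B., "Discrete Optimization via Marginal Analysis," *Management Science*, vol. 13, pp. 210-216, 1966.
6. Galil, Z. and O. Margalit, "An Almost Linear-Time Algorithm for the Dense Subset-Sum Problem," *SIAM J. on Computing*, vol. 20, pp. 1157-1189, 1991.
7. Gomory, R. E., "On the Relation between Integer and Noninteger Solutions to Linear Programs," *Proc. National Academy of Sciences*, vol. 53, pp. 260-265, 1965.
8. Grinberg, V. S. and S. V. Sevast'yanov, "Value of the Steinitz Constant," *Functional Analysis and Its Applications*, vol. 14, pp. 125-126, 1980.
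9. Jin, C., "0-1 Knapsack in Nearly Quadratic Time," *Proc. STOC*, 2024; arXiv:2308.04093.
10. Klein Haneveld, W. K., L. Stougie, and M. H. van der Vlerk, "Simple Integer Recourse Models: Convexity and Convex Approximations," *Mathematical Programming*, vol. 108, pp. 435-473, 2006.
11. Lien, Y.-N., "Some Properties of 0-1 Knapsack Problems," Technical Report OSU-CISRC-2/87-TR6, The Ohio State University, Feb. 1987.
12. Ligthart, K., "Value Functions of Separable Convex Integer Programs are Periodically Convex," arXiv:2606.30330, 2026.
13. Romeijnders, W., R. Schultz, M. H. van der Vlerk, and W. K. Klein Haneveld, "A Convex Approximation for Two-Stage Mixed-Integer Recourse Models with a Uniform Error Bound," *SIAM J. on Optimization*, vol. 26, pp. 426-447, 2016.
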